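\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\OO}{\mathcal{O}^\omega}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\MC}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DTV}{\operatorname{d}_{\mathrm{TV}}}
\newcommand{\DKR}{\operatorname{d}_{\mathrm{KR}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Af}{Af}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Optimal rates for forecasting with incomplete models}
\author{Claude}
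\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete model is a convex set of probability measures on infinite sequences of observations. Kosoy showed that, given countably many such models, one can produce forecasts that approach every true model in a normalized Kantorovich-Rubinstein metric. We prove a non-asymptotic version of this theorem which covers all prediction horizons at once, and we show that it is optimal. Divide the first $T$ time steps into windows in any way, even in hindsight, and add up the errors (of squared Hellinger type) of the forecasts made for each window at its start. For a true model of prior weight $w$, our forecaster keeps the expected total below $(\ln(1/w)+3)\ln(1+T)$. For $N$ models, the minimax total is $(1+o(1))\ln N\cdot\ln(T/\ln N)$ as $N$ and $T/\ln N$ grow. The lower bound holds even when the windows are fixed in advance and only hidden from the forecaster, in which case complete models would cost at most $\ln N$. Our forecaster also has finite total error at every fixed horizon, with an optimal leading term, and converges in total variation.
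\end{abstract}

\textbf{keywords:} sequence prediction, online learning, imprecise probability, merging of opinions, minimax rates

\section{Introduction}

To rely on a forecasting method, we need to know how much it will get wrong and how far ahead it can be trusted. For Bayesian inference, both questions have classical answers. If the true probability measure has prior weight $w>0$, there are two guarantees:

\begin{itemize}
\item The \emph{qualitative} guarantee is that the forecast of the entire future converges to the truth in total variation \cite{BD}.
\item The \emph{quantitative} guarantee is that, for any fixed division of time into windows, the expected Kullback-Leibler errors of the forecasts for these windows add up to at most $\ln(1/w)$ (this is the chain rule argument of \cite{Solomonoff}, see also \cite{Hutter}). The forecaster does not need to know the windows.
\end{itemize}

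Both guarantees need a hypothesis that describes the environment completely. Kosoy \cite{Kosoy} replaced such hypotheses by \emph{incomplete} models, which are convex sets of measures and may describe only some features of the environment. The main theorem of \cite{Kosoy} provides, for any countable class of these, a forecaster that converges to every model containing the true measure. The convergence is in a sequence of Kantorovich-Rubinstein metrics. These metrics fix the effective horizon of the forecasts, the forecaster depends on them, and no rate is given.

Rates have since been obtained for horizons that are specified in advance. Appel and Kosoy \cite[Theorem 2]{AK} work with $N$ models, finitely many outcomes, and forecasts that are each resolved before the next is made (their setting also includes actions). They bound the cumulative squared Hellinger error by $\ln(2N/\delta)$ with probability $1-\delta$. Kusum \cite{Kusum} bounds the cumulative squared error of reflective Solomonoff induction for computable interval constraints on the next bit, and extends this to events concerning a fixed number of further bits.

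We determine what becomes of the full quantitative guarantee, in which the windows are arbitrary and unknown. It survives with an additional factor of $\ln(1+T)$, where $T$ is the elapsed time, and this is our main result. It holds for all observation spaces and model classes allowed in \cite{Kosoy}. We also prove a matching lower bound, which identifies the minimax error up to a constant factor for all $N\geq4$ and $T\geq1$, and asymptotically identifies the constant as well. In particular, no bound independent of $T$ is possible, even for four models. The forecaster that attains these rates also converges in total variation, so our theorem contains the one in \cite{Kosoy}.

As in \cite{Vovk,Garrabrant,Kosoy,AK}, the forecast is an equilibrium of a market in which gamblers bet on behalf of the models. Bets based on Hellinger affinity appear in \cite{AK} and go back to the tests between convex sets of Le Cam and Birg\'e (see \cite{LeCam}). Our market differs in that the gamblers respond to \emph{quotes}, which are upper bounds on the errors of the forecast. The errors themselves are only semicontinuous in the forecast, but the stakes can be continuous in the quotes, and this is enough for a fixed point. The remaining difficulty is that capital staked on a long window is unavailable for windows that start later. This is an online packing problem, and we solve it by the exponential prices of Awerbuch, Azar and Plotkin \cite{AAP}, in the fractional primal-dual form of Buchbinder and Naor \cite{BN}.

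Section~\ref{sec:results} gives the definitions and the two theorems. Appendix~\ref{sec:market} constructs the market, Appendix~\ref{sec:windows} describes a gambler that covers all windows, and Appendix~\ref{sec:main} combines them to prove the main theorem. Appendix~\ref{sec:lower} proves optimality. Appendix~\ref{sec:cited} states three standard theorems on which we rely, and Appendix~\ref{sec:examples} verifies the examples.

\section{Results}
\label{sec:results}

We mostly follow the notation of \cite{Kosoy}. Let $\Nats=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The observation at time $n\in\Nats$ lies in a non-empty compact Polish space $\Ob_n$. Put $\Ob^n:=\prod_{m<n}\Ob_m$ and $\OO:=\prod_{m\in\Nats}\Ob_m$. The first $n$ observations of $x\in\OO$ are $x_{:n}\in\Ob^n$, and $y\OO$ is the set of sequences that begin with $y$. The space $\PM(X)$ of Borel probability measures on $X$ carries the weak topology. For $\mu\in\PM(\OO)$, we write $\mu(\cdot\mid y)$ for a regular conditional probability given $x_{:n}=y$.

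\begin{definition}
A \emph{forecaster} is a sequence of Borel mappings $F_n:\Ob^n\to\PM(\OO)$ such that $F_n(y)$ is supported on $y\OO$.
\end{definition}

\begin{definition}
\label{def:upper}
Let $M\subseteq\PM(\OO)$. Mappings $M_n:\Ob^n\to2^{\PM(\OO)}$, $n\in\Nats$, are \emph{Borel upper bounds} for $M$ when, for each $n$:
\begin{enumerate}[i.]
\item The graph $\{(y,\nu)\mid\nu\in M_n(y)\}$ is a Borel set.
\item Each $M_n(y)$ is closed and convex (possibly empty).
\item If $\mu\in M$, then $\mu(\cdot\mid x_{:n})\in M_n(x_{:n})$ for $\mu$-almost every $x$.
\end{enumerate}
A \emph{model} is a set $M$ together with a choice of Borel upper bounds.
\end{definition}

The \emph{regular} upper bounds of \cite{Kosoy} are the special case in which the graph is closed.

We measure errors through the Hellinger affinity. For $t\in\Nats\cup\{\infty\}$, let $\alpha^t$ be the marginal of $\alpha\in\PM(\OO)$ on the first $t$ observations, with $\alpha^\infty=\alpha$. Given $K\subseteq\PM(\OO)$, define
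\begin{equation}
\Af_t(\alpha,\nu):=\int\sqrt{d\alpha^t\,d\nu^t},\qquad \D_t(\alpha,K):=1-\sup_{\nu\in K}\Af_t(\alpha,\nu)^2,
\end{equation}
where $\D_t(\alpha,\varnothing)=1$. The quantity $1-\Af_t^2$ is non-decreasing in $t$. It lies between the squared Hellinger distance $1-\Af_t$ and twice that distance, and it satisfies the standard inequalities
\begin{equation}
\label{eq:standard}
\DTV(\alpha^t,\nu^t)^2\leq1-\Af_t(\alpha,\nu)^2\leq\operatorname{KL}(\nu^t\,\|\,\alpha^t).
\end{equation}
Here $\DTV(\alpha,\nu)=\sup_A|\alpha(A)-\nu(A)|$. As usual, the distance to a set is the infimum of the distances to its elements.

\begin{definition}
Fix a forecaster $F$ and a model $M$. For $s<t\leq\infty$, the \emph{error on the window $[s,t)$} is
\[\err^M_{s,t}(x):=\D_t\big(F_s(x_{:s}),M_s(x_{:s})\big).\]
A \emph{partition} $\Pi$ of $[0,T)$ is a sequence of integers $0=t_0<t_1<\dots<t_k=T$. We put
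\[V^M_\Pi(x):=\sum_{i<k}\err^M_{t_i,t_{i+1}}(x),\qquad V^M_T(x):=\max_\Pi V^M_\Pi(x).\]
\end{definition}

The maximum is taken separately for each $x$, so the partition in $V_T^M$ is chosen with full knowledge of the observations and the forecasts. The following is the main theorem.

\begin{theorem}
\label{thm:main}
Let $\MC$ be a countable class of models, let $w_M>0$ satisfy $\sum_{M\in\MC}w_M\leq1$, and let $\kappa>0$. There is a single forecaster $F$ with the following properties for all $M\in\MC$ and $\mu\in M$.
\begin{enumerate}[a.]
\item (All windows.)
\[\E_\mu\left[\exp\left(\sup_{T\geq1}\frac{V^M_T}{\ln(1+T/\kappa)}-\kappa\right)\right]\leq\frac{4}{w_M}.\]
\item (Fixed horizons.) For every $j\in\Nats$ and $h=2^j$,
\[\E_\mu\left[\exp\left(\frac1h\sum_{n=0}^\infty\err^M_{n,n+h}\right)\right]\leq\frac{4(j+1)(j+2)}{w_M}.\]
\item (Infinite horizon.) For $\mu$-almost every $x$, $\DTV\big(F_n(x_{:n}),M_n(x_{:n})\big)\to0$.
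\end{enumerate}
\end{theorem}

By Jensen's inequality, parts a and b give
\begin{align}
\E_\mu\big[V^M_T\big]&\leq\Big(\ln\frac4{w_M}+\kappa\Big)\ln\Big(1+\frac T\kappa\Big),\label{eq:mean_a}\\
\E_\mu\Big[\sum_{n=0}^\infty\err^M_{n,n+h}\Big]&\leq h\ln\frac{4(j+1)(j+2)}{w_M}.\label{eq:mean_b}
\end{align}
By Markov's inequality, each bound also holds without the expectation, with probability at least $1-\delta$, once $w_M$ is replaced by $\delta w_M$. The first then holds for all $T$ simultaneously. Horizons other than powers of two are covered by rounding up.

To state optimality, define
\[\RR(N,T):=\sup_{\MC}\,\inf_F\,\sup_{M\in\MC,\,\mu\in M}\,\max_\Pi\E_\mu\big[V^M_\Pi\big],\qquad
\RR^*(N,T):=\sup_{\MC}\,\inf_F\,\sup_{M\in\MC,\,\mu\in M}\E_\mu\big[V^M_T\big].\]
Here $\MC$ ranges over classes of at most $N$ models on arbitrary observation spaces, and $\Pi$ over partitions of $[0,T)$. In $\RR$ the partition is deterministic, and in $\RR^*$ it is chosen in hindsight.

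\begin{theorem}
\label{thm:minimax}
Let $\Delta(N,T):=\ln N\cdot\ln(1+T/\ln N)$. There is an absolute constant $c>0$ such that, for all $N\geq4$ and $T\geq1$,
\[c\,\Delta(N,T)\leq\RR(N,T)\leq\RR^*(N,T)\leq3\,\Delta(N,T).\]
Moreover, if $N\to\infty$ and $T/\ln N\to\infty$, then
\[\frac{\RR(N,T)}{\Delta(N,T)}\to1\qquad\text{and}\qquad\frac{\RR^*(N,T)}{\Delta(N,T)}\to1.\]
The lower bounds use only finite observation spaces and minimal regular upper bounds.
\end{theorem}

In particular, take $\kappa=1$ and uniform weights in Theorem~\ref{thm:main}. The resulting forecaster does not depend on $T$, and it attains the minimax value asymptotically whenever $N\to\infty$ and $\ln\ln N=o(\ln T)$.

Three examples put these statements in context. Their proofs are in Appendix~\ref{sec:examples}.

\begin{example}
\label{exm:easy}
Suppose that there are $N$ models, all complete: $M=\{\mu\}$ and $M_n(y)=\{\mu(\cdot\mid y)\}$. Then one forecaster has $\E_\mu[V^M_\Pi]\leq\ln N$ for all partitions $\Pi$. Suppose instead that the $N$ models are arbitrary, but $\Pi$ is known. Then some forecaster has $\E_\mu[V^M_\Pi]\leq\ln(N+1)$. Thus the growth of $\RR(N,T)$ with $T$ arises only when the models are incomplete \emph{and} the windows are unknown.
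\end{example}

\begin{example}
\label{exm:kr}
Let $\rho_n$ be metrizations of $\OO$. As in \cite{Kosoy}, let $\DKR^n(\alpha,\nu)$ be the supremum of $\E_\alpha[f]-\E_\nu[f]$ over functions $f$ whose uniform norm and $\rho_n$-Lipschitz constant add up to at most 1. The forecaster of Theorem~\ref{thm:main} satisfies
\[\DKR^n\big(F_n(x_{:n}),M_n(x_{:n})\big)\to0\]
almost surely. This is the conclusion of \cite[Theorem 1]{Kosoy}, now for all choices of the metrics at once.

We also get a rate. Let $\epsilon>0$ and $h=2^j$, and suppose that $y\OO$ has $\rho_n$-diameter at most $\epsilon/2$ for all $n$ and $y\in\Ob^{n+h}$. Then the expected number of times at which the distance above exceeds $\epsilon$ is at most
\[\frac{16h}{\epsilon^2}\ln\frac{4(j+1)(j+2)}{w_M}.\]
For the metrics $\rho_n(x,x')=\max\{2^{n-m}\mid x_m\ne x'_m\}$ considered in \cite{Kosoy}, any $h=2^j\geq\log_2(2/\epsilon)$ will do.
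\end{example}

\begin{example}
\label{exm:fixed}
Fix $N\geq2$ and $h\geq1$, and take $\Ob_n=[N]$. Let $M^k$ consist of the measures under which $x_{h-1},x_{2h-1},\ldots,x_{(N-1)h-1}$ are almost surely distinct and different from $k$. Let $M^k_n(y)$ consist of those members of $M^k$ that are supported on $y\OO$. For every forecaster there are $k\in[N]$ and $\mu\in M^k$ with
\[\E_\mu\Big[\sum_n\err^{M^k}_{n,n+h}\Big]\geq h(\ln N-1).\]
So the leading term $h\ln(1/w_M)$ in (\ref{eq:mean_b}) is optimal.
\end{example}

We do not determine whether the lower order term in (\ref{eq:mean_b}), of order $h\ln\ln h$, is needed, and we make no claims about computability.

\appendix

\section{Appendix: Markets with Overlapping Bets}
\label{sec:market}

In this section we reduce forecasting to the problem of deciding what share of capital to stake on each window.

\begin{definition}
A \emph{gambler} consists of a model $M$, a finite set $J_s\subseteq\{s+1,s+2,\ldots\}\cup\{\infty\}$ for each round $s\in\Nats$, and a staking rule of the following kind.

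A \emph{bet} is a pair $b=(s,t)$ with $t\in J_s$, and we write $s_b:=s$. A \emph{record} assigns to each bet a \emph{quote} $\eps_b\in[0,1]$ and a finite \emph{settlement date} $d_b>s_b$, where $d_b=t$ if $t$ is finite. The staking rule gives each \emph{stake} $\lambda_b\geq0$ as a Borel function of the record of the rounds before $s_b$ and of the quotes of round $s_b$. It must be continuous in the latter. A bet is \emph{open at $r$} when $s_b\leq r<d_b$. For every record and every $r\in\Nats$, we require
\begin{equation}
\label{eq:capacity}
\sum_{b\text{ open at }r}\lambda_b\leq1.
\end{equation}
The \emph{score} of the gambler is $G:=\sum_b\lambda_b\eps_b$.
\end{definition}

\begin{theorem}
\label{thm:market}
Consider countably many gamblers, with weights $v_i>0$ such that $\sum_iv_i<1$. There are a forecaster $F$ and, for each gambler, a record whose entries in round $s$ are Borel functions of $x_{:s}$, with the following property. If gambler $i$ has model $M$, then its quotes satisfy $\eps_{s,t}\geq\err^M_{s,t}$ everywhere, and its score satisfies
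\[\E_\mu\big[e^G\big]\leq1/v_i\qquad\text{for all }\mu\in M.\]
\end{theorem}

The proof has three steps. We express $\D_t$ as an optimal price, we clear the market for a single round, and we compare the score of a gambler with its wealth.

For $t\in\Nats$, let $\CC_t$ be the set of strictly positive continuous functions on $\OO$ that depend only on $x_{:t}$. Fix a countable subset $\CC^0_t\subseteq\CC_t$ which is dense in the uniform norm and contains the constant 1. Put $\CC_\infty:=\bigcup_{t\in\Nats}\CC_t$ and $\CC^0_\infty:=\bigcup_{t\in\Nats}\CC^0_t$. Call $g\in\CC_\infty$ \emph{acceptable for $K$} when $\E_\nu[1/g]\leq1$ for all $\nu\in K$. The acceptable functions form a convex set containing 1.

\begin{lemma}
\label{lmm:dual}
If $K\subseteq\PM(\OO)$ is closed and convex, $\alpha\in\PM(\OO)$ and $t\leq\infty$, then
\[1-\D_t(\alpha,K)=\inf\{\E_\alpha[g]\mid g\in\CC_t\text{ is acceptable for }K\}.\]
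In particular, $\D_t(\cdot,K)$ is convex and lower semicontinuous.
\end{lemma}

\begin{proof}
Both sides vanish if $K$ is empty, so assume it is not. We first show that, for any $\nu$,
\begin{equation}
\label{eq:affinity}
2\Af_t(\alpha,\nu)=\inf_{g\in\CC_t}\big(\E_\alpha[g]+\E_\nu[1/g]\big).
\end{equation}
Let $a$ and $b$ be densities of $\alpha^t$ and $\nu^t$ with respect to $\sigma:=\alpha^t+\nu^t$, with values in $[0,1]$. The inequality $ag+b/g\geq2\sqrt{ab}$ gives one direction. For the other, take $g_\delta:=\sqrt{(b+\delta)/(a+\delta)}$ with $\delta>0$. Then
\[\int(ag_\delta+b/g_\delta)\,d\sigma\leq2\int\sqrt{(a+\delta)(b+\delta)}\,d\sigma,\]
and the right hand side tends to $2\Af_t(\alpha,\nu)$ as $\delta\to0$. The values of $g_\delta$ lie in a compact subinterval of $(0,\infty)$. Continuous functions of finitely many coordinates are dense in $L^1(\sigma)$, and we may clip them to this interval. Hence $g_\delta$ and $1/g_\delta$ can be approximated simultaneously in $L^1(\sigma)$ by $g$ and $1/g$ with $g\in\CC_t$. This proves (\ref{eq:affinity}).

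The expression minimized in (\ref{eq:affinity}) is convex in $g$, and affine and continuous in $\nu$. By Theorem~\ref{thm:fan},
\[2\max_{\nu\in K}\Af_t(\alpha,\nu)=\inf_{g\in\CC_t}\Big(\E_\alpha[g]+\max_{\nu\in K}\E_\nu[1/g]\Big)=2\inf_{g\in\CC_t}\Big(\E_\alpha[g]\cdot\max_{\nu\in K}\E_\nu[1/g]\Big)^{1/2},\]
where the last step optimizes over positive multiples of $g$. The product in parentheses is at most $\E_\alpha[g]$ when $g$ is acceptable. Conversely, any $g$ can be rescaled so that the second factor equals 1, which leaves the product unchanged. The claim follows.
\end{proof}

Two observations will settle all questions of measurability. First, an acceptable $g\in\CC_t$ is a uniform limit of acceptable elements of $\CC^0_t$, because any function within $\delta$ of $g+\delta$ is at least $g$. Second, let $y\mapsto K(y)$ have a Borel graph and closed values, and fix $g$. Then the set of $y$ such that $g$ is acceptable for $K(y)$ is Borel. Indeed, its complement is the projection of the Borel set $\{(y,\nu)\mid\nu\in K(y),\,\E_\nu[1/g]>1\}$, which has $\sigma$-compact sections, so Theorem~\ref{thm:ak} applies. If the values are also convex, Lemma~\ref{lmm:dual} now shows that $\D_t(\alpha,K(y))$ is a Borel function of $(y,\alpha)$.

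The next lemma clears the market for one round. In it, $z_j$ is the demand for a contract that costs $1-\eps_j$ and pays $g_j$. We write $\ell^1_+(J)$ for the non-negative summable families indexed by $J$, with the norm topology, and give $[0,1]^J$ the product topology.

\begin{lemma}
\label{lmm:round}
Fix $s\in\Nats$, $\eta>0$ and a countable set $J$. For each $j\in J$, let $t_j\leq\infty$, and let $K_j:\Ob^s\to2^{\PM(\OO)}$ have a Borel graph and closed convex values. Let $z:\Ob^s\times[0,1]^J\to\ell^1_+(J)$ be Borel, and continuous in its second argument. Then one can choose $\alpha\in\PM(y\OO)$, $\eps\in[0,1]^J$ and $g_j\in\CC^0_{t_j}$, as Borel functions of $y\in\Ob^s$, so that:
\begin{enumerate}[i.]
\item $\D_{t_j}(\alpha,K_j(y))\leq\eps_j$ for all $j$.
\item $g_j$ is acceptable for $K_j(y)$ for all $j$.
\item $\sum_jz_j(y,\eps)\,g_j(x)\leq\sum_jz_j(y,\eps)(1-\eps_j)+\eta$ for all $x\in y\OO$.
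\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_y\subseteq\PM(y\OO)\times[0,1]^J$ be the set of pairs $(\alpha,\eps)$ that satisfy condition i. It is non-empty, and it is compact and convex by Lemma~\ref{lmm:dual}.

A \emph{menu at $y$} is a family of functions $g_j\in\CC_{t_j}$ that satisfies condition ii and has $g_j=1$ for all but finitely many $j$. The menus at $y$ form a non-empty convex set. For $c\in\ell^1_+(J)$, define
\[H(y,c):=\inf_{g\text{ a menu at }y}\ \max_{x\in y\OO}\sum_jc_jg_j(x).\]
The infimum is unchanged if we require $g_j\in\CC^0_{t_j}$. This leaves countably many candidate families. Each is a menu on a Borel set of histories, and for each the maximum is continuous in $(y,c)$. Hence $H$ is Borel.

Replace the maximum over $x$ by a maximum of expectations over $\alpha\in\PM(y\OO)$. Theorem~\ref{thm:fan}, Lemma~\ref{lmm:dual} and the summability of $c$ give
\begin{equation}
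\label{eq:support}
H(y,c)=\max_{\alpha\in\PM(y\OO)}\sum_jc_j\big(1-\D_{t_j}(\alpha,K_j(y))\big)=\max_{(\alpha,\eps)\in\Gamma_y}\sum_jc_j(1-\eps_j).
\end{equation}
In particular, $H$ is 1-Lipschitz in $c$.

Send each $(\alpha,\eps)\in\Gamma_y$ to the set of $(\alpha',\eps')\in\Gamma_y$ that maximize $\sum_jz_j(y,\eps)(1-\eps'_j)$. This objective is jointly continuous, and affine in $\eps'$. The correspondence therefore has a closed graph and non-empty convex values, and Theorem~\ref{thm:kgf} gives a fixed point. By (\ref{eq:support}), the fixed point satisfies
\begin{equation}
\label{eq:equilibrium}
\sum_jz_j(y,\eps)(1-\eps_j)=H\big(y,z(y,\eps)\big).
\end{equation}
The triples $(y,\alpha,\eps)$ that satisfy $(\alpha,\eps)\in\Gamma_y$ and (\ref{eq:equilibrium}) thus form a Borel set whose sections over $y$ are non-empty and compact. Theorem~\ref{thm:ak} gives a Borel choice of $(\alpha,\eps)$. Finally, enumerate the candidate families, and take the first that is a menu at $y$ and comes within $\eta$ of the infimum defining $H(y,z(y,\eps))$. By (\ref{eq:equilibrium}), it satisfies condition iii.
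\end{proof}

We turn to the accounts of a single gambler of weight $v$. Fix a record, and a payoff $g_b>0$ for each bet. The share of capital that is free at the start of round $s$ is
\begin{equation}
\label{eq:free}
p_s:=1-\sum_{b:\,s_b<s<d_b}\lambda_b.
\end{equation}
To represent idle capital, add to each round $s$ a \emph{dummy} bet with quote 0, payoff 1, date $s+1$ and stake $p_s-\sum_{t\in J_s}\lambda_{s,t}$. This stake is non-negative by (\ref{eq:capacity}), and the dummy bets change neither $p_s$ nor the score. Now the stakes open at any time add up to exactly 1. It follows that the stakes placed in round $s$ add up to $p_s$, and so do the stakes with date $s$, for $s\geq1$.

Put $q_b:=\lambda_b/p_{s_b}$, with $0/0=0$. Starting from $W_0:=v$ and $Z_0:=1$, define recursively
\begin{align*}
X_b&:=W_{s_b}\,q_b\,e^{\eps_b}g_b,& W_s&:=\sum_{b:\,d_b=s}X_b\quad(s\geq1),\\
Y_b&:=Z_{s_b}\,q_b/g_b,& Z_s&:=\sum_{b:\,d_b=s}Y_b\quad(s\geq1).
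\end{align*}
Here $W_s$ is the cash in hand in round $s$, and $X_b$ is the return on bet $b$. The variables $Y$ and $Z$ are an auxiliary account, whose expected value cannot grow if the model is true. Let $\bar W_r$ and $\bar Z_r$ be the sums of $X_b$ and of $Y_b$ over the bets open at $r$, with $\bar W_{-1}:=v$ and $\bar Z_{-1}:=1$. Then $W_r\leq\bar W_{r-1}$, $Z_r\leq\bar Z_{r-1}$, and
\begin{equation}
\label{eq:update}
\bar W_r=\bar W_{r-1}-W_r+\sum_{b:\,s_b=r}X_b,\qquad\bar Z_r=\bar Z_{r-1}-Z_r+\sum_{b:\,s_b=r}Y_b.
\end{equation}

\begin{lemma}
\label{lmm:accounts}
For every $r\in\Nats$, we have $v\exp\big(\sum_{b:\,s_b\leq r}\lambda_b\eps_b\big)\leq\bar W_r\bar Z_r$.
\end{lemma}

\begin{proof}
Bets with zero stake have $X_b=Y_b=0$, and we omit them. By induction on $s_b$, all other bets have $X_b,Y_b>0$. Put
\[\varphi_b:=\lambda_b\Big(\ln\frac{X_b}{\lambda_b}+\ln\frac{Y_b}{\lambda_b}\Big),\qquad\Phi_r:=\sum_{b\text{ open at }r}\varphi_b.\]
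If $p_r>0$, the definitions give
\[\sum_{b:\,s_b=r}\varphi_b=p_r\ln\frac{W_rZ_r}{p_r^2}+\sum_{b:\,s_b=r}\lambda_b\eps_b.\]
Since $p_0=1$, we get $\Phi_0=\ln v+\sum_{s_b=0}\lambda_b\eps_b$. If $p_r>0$ and $r\geq1$, concavity of the logarithm gives
\[\sum_{b:\,d_b=r}\varphi_b\leq p_r\ln\frac{W_rZ_r}{p_r^2}.\]
Hence $\Phi_r-\Phi_{r-1}\geq\sum_{s_b=r}\lambda_b\eps_b$. This also holds if $p_r=0$, when both sides vanish. Therefore $\Phi_r\geq\ln v+\sum_{s_b\leq r}\lambda_b\eps_b$. The open stakes add up to 1, so concavity also gives $\Phi_r\leq\ln\bar W_r+\ln\bar Z_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
Let $\eta_0:=1-\sum_iv_i>0$. We construct the forecasts, the records and payoffs $g_b(x)$ round by round, marking the variables of gambler $i$ by a superscript. Each payoff will be a Borel function of $x_{:d_b}$, and we will maintain
\begin{equation}
\label{eq:solvent}
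\sum_i\bar W^i_{s-1}(x)\leq1-2^{-s}\eta_0\qquad\text{for all }x\in\OO.
\end{equation}
For $s=0$ this holds with equality.

Suppose the rounds before $s$ are complete. Then $p^i_s$, $W^i_s$ and $Z^i_s$ are Borel functions of $y=x_{:s}$, and $\sum_iW^i_s\leq1$. Let $J:=\{(i,t)\mid t\in J^i_s\}$. For $j=(i,t)$, let $t_j:=t$, let $K_j:=M_s$ for the model $M$ of gambler $i$, and put
\[z_j(y,\eps):=W^i_s\,q^i_{s,t}\,e^{\eps_j},\]
where $q^i_{s,t}$ is computed from the staking rule using the current quotes $\eps$. Each coordinate of $z$ is Borel, and continuous in $\eps$. The finitely many coordinates that belong to gambler $i$ add up to at most $eW^i_s$, whatever $\eps$ is. Hence $z$ is a Borel mapping into $\ell^1_+(J)$ and is norm continuous in $\eps$.

Apply Lemma~\ref{lmm:round} with $\eta=2^{-s-1}\eta_0$, and set $F_s(y):=\alpha$. Give the bet $(s,t)$ of gambler $i$ the quote $\eps_j$ and the payoff $g_j(x)$. If $t=\infty$, its date is the least integer $d>s$ with $g_j\in\CC_d$. Condition i says that the quotes bound the errors. A dummy bet returns exactly the cash put into it, and bet $j$ takes cash $W^i_sq^i_{s,t}=z_je^{-\eps_j}$. So (\ref{eq:update}) and condition iii give
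\[\sum_i\big(\bar W^i_s-\bar W^i_{s-1}\big)\leq\sum_jz_j\big(g_j(x)-e^{-\eps_j}\big)\leq\sum_jz_j\big(1-\eps_j-e^{-\eps_j}\big)+\eta\leq\eta.\]
This proves (\ref{eq:solvent}) for $s+1$ and completes the construction.

Now fix a gambler with model $M$ and weight $v$, and let $\mu\in M$. For a bet $b$ of round $r$, the history $x_{:r}$ determines $Z_r$, $q_b$ and the choice of the payoff function. This function is acceptable for $M_r(x_{:r})$, so Definition~\ref{def:upper} gives $\E_\mu[1/g_b\mid x_{:r}]\leq1$ almost surely. It follows that $\E_\mu[\sum_{s_b=r}Y_b]\leq\E_\mu[Z_r]$. By (\ref{eq:update}) and induction, $\E_\mu[\bar Z_r]\leq1$ for all $r$. Since $\bar W_r\leq1$ by (\ref{eq:solvent}), Lemma~\ref{lmm:accounts} yields
\[\E_\mu\Big[\exp\Big(\sum_{b:\,s_b\leq r}\lambda_b\eps_b\Big)\Big]\leq1/v.\]
Let $r\to\infty$ and use monotone convergence.
\end{proof}

\section{Appendix: Gambling on All Windows}
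\label{sec:windows}

In this section we construct one gambler whose score controls the errors on every partition. The argument is deterministic.

\begin{theorem}
\label{thm:windows}
For every model and every $\kappa>0$, there is a gambler with the following property. Take any record, and any numbers $a_{s,t}\in[0,1]$, for $s<t<\infty$, such that $a_{s,t}\leq\eps_{s,t}$ whenever $t\in J_s$. Then every partition $0=t_0<\dots<t_k=T$ satisfies
\[\sum_{i<k}a_{t_i,t_{i+1}}\leq(G+\kappa)\ln(1+T/\kappa).\]
\end{theorem}

We use the method of \cite{AAP,BN}. Each time step has a price, which grows exponentially with the capital already committed to it. The gambler raises its stakes until no window has a quote above its total price. Define
\[R_r:=\ln\Big(1+\frac{r+1}\kappa\Big),\qquad L^s_r:=\sum_{n<s}\ \sum_{t\in J_n,\,t>r}\lambda_{n,t},\qquad u^s_r:=\exp\big(R_r(L^s_r-1)\big)\]
for $0\leq s\leq r+1$. Thus $L^s_r$ and $u^s_r$ are the load and the price of step $r$ before round $s$. Both are non-decreasing in $s$. The initial prices $u^0_r=\kappa/(\kappa+r+1)$ have a divergent sum, so there is a least $\tau_s$ with $\sum_{r=s}^{\tau_s-1}u^0_r\geq1$. We take $J_s:=\{s+1,\ldots,\tau_s\}$.

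\begin{lemma}
\label{lmm:prices}
There is a staking rule that satisfies (\ref{eq:capacity}) and, for all $s$ and $t\in J_s$,
\begin{equation}
\label{eq:slack}
\eps_{s,t}\leq\sum_{r=s}^{t-1}u^{s+1}_r,\qquad\text{with equality if }\lambda_{s,t}>0.
\end{equation}
\end{lemma}

\begin{proof}
In round $s$, choose non-negative stakes to maximize
\[\sum_{t\in J_s}\lambda_{s,t}\eps_{s,t}-\sum_{r=s}^{\tau_s-1}\frac{u^s_r}{R_r}\exp(R_r\Lambda_r),\qquad\text{where }\Lambda_r:=\sum_{t\in J_s,\,t>r}\lambda_{s,t}.\]
The linear mapping from the stakes to $(\Lambda_s,\ldots,\Lambda_{\tau_s-1})$ is invertible, so the objective is strictly concave. The term $r=s$ makes it tend to $-\infty$ as the total stake grows. Hence there is a unique maximizer. Since $u^{s+1}_r=u^s_r\exp(R_r\Lambda_r)$, the first order conditions are exactly (\ref{eq:slack}).

If round $s$ increases the load of step $r$, then $\lambda_{s,t}>0$ for some $t>r$. By (\ref{eq:slack}), $u^{s+1}_r\leq\eps_{s,t}\leq1$, and so $L^{s+1}_r\leq1$. Loads start at zero, so $L^{r+1}_r\leq1$, which is (\ref{eq:capacity}).

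The same argument shows that, for any non-negative previous loads, the maximizer lies in $[0,1]^{J_s}$. It is thus the unique maximizer of a jointly continuous function on a fixed compact set, and so it depends continuously on the current quotes and the previous loads. By induction on $s$, the rule has the required regularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
Use the rule of Lemma~\ref{lmm:prices}, and let $u_r:=u^{r+1}_r$ be the final price of step $r$. For all $s<t<\infty$,
\begin{equation}
\label{eq:cover}
a_{s,t}\leq\sum_{r=s}^{t-1}u_r.
\end{equation}
For $t\leq\tau_s$ this follows from (\ref{eq:slack}), and for $t>\tau_s$ the right hand side is at least 1.

In round $s$, for $r\geq s$, we have $u^{s+1}_r-u^s_r=u^{s+1}_r(1-e^{-R_r\Lambda_r})\leq u^{s+1}_rR_r\Lambda_r$. By the equality case of (\ref{eq:slack}),
\[\sum_{r\geq s}\frac{u^{s+1}_r-u^s_r}{R_r}\leq\sum_{t\in J_s}\lambda_{s,t}\sum_{r=s}^{t-1}u^{s+1}_r=\sum_{t\in J_s}\lambda_{s,t}\eps_{s,t}.\]
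Summing over $s$ gives $\sum_r(u_r-u^0_r)/R_r\leq G$. For $r<T$ we have $R_r\leq\ln(1+T/\kappa)$, and therefore
\[\sum_{r<T}u_r\leq G\ln(1+T/\kappa)+\sum_{r<T}\frac\kappa{\kappa+r+1}\leq(G+\kappa)\ln(1+T/\kappa).\]
The windows of a partition are disjoint, so (\ref{eq:cover}) completes the proof.
\end{proof}

\section{Appendix: Proof of Main Theorem}
\label{sec:main}

We need two further kinds of gamblers. One divides its capital into $h$ equal parts, as is done when testing forecasts at lag $h$ \cite{HZ}. The other bets only on errors above a threshold and waits for its capital to return, an idea taken from \cite{Kosoy}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $M\in\MC$, introduce the following gamblers with model $M$.
\begin{itemize}
\item The gambler of Theorem~\ref{thm:windows}, with weight $w_M/4$.
\item For each $j\geq0$, a gambler with $J_s=\{s+2^j\}$ and constant stakes $2^{-j}$, with weight $w_M/(4(j+1)(j+2))$. At most $2^j$ of its bets are open at any time, so (\ref{eq:capacity}) holds.
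\item For each $j\geq1$, a gambler with $J_s=\{\infty\}$ and stakes $\lambda_{s,\infty}=p_s\max(\eps_{s,\infty}-2^{-j},0)$, with weight $2^{-j}w_M/4$. Here $p_s$ is given by (\ref{eq:free}). Inductively, $0\leq\lambda_{s,\infty}\leq p_s$, so (\ref{eq:capacity}) holds.
\end{itemize}
The weights add up to at most $3/4$. Let $F$ be the forecaster of Theorem~\ref{thm:market}, and fix $M\in\MC$ and $\mu\in M$.

For the first gambler, Theorem~\ref{thm:windows} with $a_{s,t}=\err^M_{s,t}(x)$ gives $V^M_T\leq(G+\kappa)\ln(1+T/\kappa)$ for all $x$ and $T$. Since $\E_\mu[e^G]\leq4/w_M$, part a follows.

A gambler of the second kind has score at least $h^{-1}\sum_n\err^M_{n,n+h}$, where $h=2^j$. This gives part b.

A gambler of the third kind has an almost surely finite score, which is at least $2^{-j}\sum_s\lambda_{s,\infty}$. Fix $x$ for which the score is finite. The stakes are then summable and each bet has a finite date, so dominated convergence in (\ref{eq:free}) gives $p_s\to1$. Since $\lambda_{s,\infty}\to0$, the staking rule forces $\limsup_s\eps_{s,\infty}\leq2^{-j}$, and hence $\limsup_s\err^M_{s,\infty}\leq2^{-j}$. This holds for every $j$, so $\err^M_{s,\infty}\to0$ almost surely. Part c now follows from (\ref{eq:standard}).
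\end{proof}

\section{Appendix: Proof of Optimality}
\label{sec:lower}

The hard instances divide time into blocks. Each block starts with a run of ones, and in the rare event that the run reaches its maximal length, some models are refuted. The unavoidable error grows as the run continues. Its expected maximum over a block exceeds its initial value by a logarithmic factor, as in the usual counterexample to Doob's maximal inequality in $L^1$. A deterministic partition can catch this maximum if the true measure fixes the length of the run, which an incomplete model may allow. However, the forecaster could then predict that every run stops early. A marker at the end of each block makes this prediction costly.

Fix integers $n,L\geq2$ and $m\geq0$, and let $q:=1-1/n$. For an integer $\sigma\geq2$ let $d(\sigma):=\lceil\sigma/n^2\rceil$, which is at most $\sigma/2$, and let $d(1):=0$. Put
\[\phi(\sigma):=\frac{d(\sigma)}\sigma,\qquad a(\sigma):=\frac{\phi(\sigma)}{1+n\phi(\sigma)}.\]
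Define $\sigma_0:=L$ and $\sigma_{i+1}:=\sigma_i-d(\sigma_i)$. Let $I$ be the least index with $\sigma_I=1$, and let $A:=\sum_{i<I}a(\sigma_i)$. Since $\phi(\sigma_i)\geq n^{-2}$ for $i<I$, we have $1\leq I\leq n^2\ln L$.

\begin{proposition}
\label{prp:lower}
If $T\geq2n^3(m+1)q^{-m}\ln L$, then $\RR(nL,T)\geq q^2(1+m/n)A$.
\end{proposition}

We first describe the observations. There are $B:=\lceil nIq^{-m}\rceil$ blocks of length $m+1$, numbered from 0. The assumption on $T$ ensures that $B(m+1)\leq T$. After the last block, the observation spaces are single points. The first $m$ observations of a block are bits, and the last is a pair $(U,Q)$ with $U\in[n]$ and $Q\subseteq[L]$. We track a set $S$ of \emph{survivors}, which starts as $[L]$ and loses the elements of $Q$ after each block. A block is \emph{legal} when:
\begin{itemize}
\item its bits are $Z$ ones followed by $m-Z$ zeros, for some $Z\in\{0,\ldots,m\}$;
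\item $Q$ is empty if $Z<m$, and is a subset of $S$ of size $d(|S|)$ if $Z=m$.
\end{itemize}
Let $\gamma$ be the distribution on $\{0,\ldots,m\}$ under which $\Pr[Z\geq z]=q^z$.

The models have labels $(u,k)\in[n]\times[L]$. For each \emph{script} $\theta\in\{*,0,\ldots,m\}^B$, let $\mu_{u,k,\theta}$ generate block $b$ as the following legal block, using fresh randomness.
\begin{itemize}
\item If $\theta_b=*$, then $Z\sim\gamma$ and $U=u$.
\item Otherwise, $Z=\theta_b$ and $U$ is uniform on $[n]\setminus\{u\}$.
\item In both cases, if $Z=m$, then $Q$ is a uniformly random subset of $S\setminus\{k\}$ of size $d(|S|)$.
\end{itemize}
Let $M^{u,k}$ be the convex hull of the measures $\mu_{u,k,\theta}$. Let $M^{u,k}_s(y)$ be the convex hull of the measures $\mu_{u,k,\theta}(\cdot\mid y)$, over the scripts under which $y$ has positive probability. Every conditional of a member of $M^{u,k}$ is a mixture of these, so they are the minimal regular upper bounds.

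\begin{lemma}
\label{lmm:block}
Let $y\in\Ob^s$ consist of $b<B$ legal blocks, which leave the survivors $S$, followed by $z\leq m$ ones. Let $t:=(b+1)(m+1)$. For every $\alpha\in\PM(y\OO)$,
\[\frac1{n|S|}\sum_{u\in[n]}\sum_{k\in S}\D_t\big(\alpha,M^{u,k}_s(y)\big)\geq q^{m-z}a(|S|).\]
\end{lemma}

\begin{proof}
Write $p:=q^{m-z}$, $\phi:=\phi(|S|)$ and $c:=1+(1-p)n\phi$. Define a function $g_{u,k}$ of block $b$. It is 0 if the block is not legal or if $k\in Q$. Otherwise,
\[g_{u,k}:=\begin{cases}1&\text{if }U\ne u,\\ c&\text{if }U=u\text{ and }Z=m,\\ c/(1+n\phi)&\text{if }U=u\text{ and }Z<m.\end{cases}\]
Consider $\nu=\mu_{u,k,\theta}(\cdot\mid y)$. If $\theta_b\ne*$, then $g_{u,k}=1$ almost surely. If $\theta_b=*$, then $g_{u,k}>0$ almost surely, $Z=m$ has probability $p$, and
\[\E_\nu[1/g_{u,k}]=\frac{p+(1-p)(1+n\phi)}c=1.\]
Hence every $\nu\in M^{u,k}_s(y)$ has $\nu(g_{u,k}>0)=1$ and $\E_\nu[1/g_{u,k}]=1$. By the Cauchy-Schwarz inequality, $\Af_t(\alpha,\nu)^2\leq\E_\alpha[g_{u,k}]$.

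It now suffices to show that the average of $g_{u,k}$ over $[n]\times S$ is at most $1-p\,a(|S|)$ for every outcome of the block. If the block is not legal, the average is 0. If it is legal and $Z<m$, the average is
\[1-\frac1n\Big(1-\frac c{1+n\phi}\Big)=1-\frac{p\phi}{1+n\phi}=1-p\,a(|S|).\]
If it is legal and $Z=m$, the average is
\[(1-\phi)\Big(1+\frac{c-1}n\Big)=(1-\phi)\big(1+(1-p)\phi\big)\leq1-p\phi\leq1-p\,a(|S|).\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:lower}]
Fix a forecaster. For each script $\theta$, choose a partition $\Pi_\theta$ of $[0,T)$ that contains the window
\[\big[\,b(m+1)+\theta_b,\ (b+1)(m+1)\big)\]
for every $b$ with $\theta_b\ne*$.

Draw the label $(u,k)$ uniformly. Independently, draw the entries of $\theta$ independently of each other, with $\Pr[\theta_b=*]=1/n$ and $\Pr[\theta_b=z]=q\gamma(z)$. Then draw $x\sim\mu_{u,k,\theta}$. We will bound the mean of $V^{M^{u,k}}_{\Pi_\theta}$ from below. The same bound then holds for some fixed $u$, $k$ and $\theta$, and hence for a deterministic partition.

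The entry $\theta_b$ is independent of the label and the earlier blocks. Condition on the latter two and average over $\theta_b$. In block $b$ we then have $Z\sim\gamma$, and $U$ is uniform on $[n]$ and independent of $Z$. If $Z=m$, then $Q$ is uniform among the subsets of $S\setminus\{k\}$ of size $d(|S|)$. This has two consequences. First, the run lengths $Z_b$ have distribution $\gamma$, and each is independent of the earlier blocks. Second, a sequence of $b$ legal blocks that leaves the survivors $S_b$ has the same probability under all labels in $[n]\times S_b$, and probability zero under the other labels.

So, given the first $b$ blocks and $\theta_b=z$, the label is uniform on $[n]\times S_b$. The same data determine the history at the start of the window in block $b$, and with it the forecast. By Lemma~\ref{lmm:block}, block $b$ contributes to the mean at least
\[\sum_{z=0}^mq\gamma(z)\,q^{m-z}\,\E\big[a(|S_b|)\big]=q\Big(1+\frac mn\Big)q^m\,\E\big[a(|S_b|)\big]=q\Big(1+\frac mn\Big)\E\big[\mathbf 1_{Z_b=m}\,a(|S_b|)\big].\]
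Here we used $\gamma(z)=q^z/n$ for $z<m$ and $\gamma(m)=q^m$.

Let $X$ be the number of blocks with $Z_b=m$. In these blocks, $|S_b|$ takes the values $\sigma_0,\sigma_1,\ldots$ in turn. So $\sum_b\mathbf 1_{Z_b=m}\,a(|S_b|)=A$ whenever $X\geq I$. The variable $X$ is binomial with mean $\xi=Bq^m\geq nI$, and Chebyshev's inequality gives
\[\Pr[X\leq I-1]\leq\frac\xi{(\xi-I+1)^2}\leq\frac{nI}{((n-1)I+1)^2}\leq\frac1n.\]
The second step holds because the fraction decreases in $\xi$ for $\xi>I-1$. The third uses $(n-1)I+1\geq nI^{(n-1)/n}\geq n\sqrt I$. Thus $\Pr[X\geq I]\geq q$, and the mean is at least $q^2(1+m/n)A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $\beta:=T/\ln N$ and $\Delta:=\Delta(N,T)$. Clearly $\RR\leq\RR^*$, and $\RR$ is non-decreasing in $N$.

For the upper bounds, use (\ref{eq:mean_a}) with $w_M=1/N$. The choice $\kappa=\ln N$ gives $\RR^*\leq3\Delta$ for $N\geq4$. When $N,\beta\to\infty$, the choice $\kappa=\ln N/\ln\beta$ gives
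\[\RR^*\leq(1+o(1))\ln N\cdot\ln(1+\beta\ln\beta)=(1+o(1))\Delta.\]

For the lower bounds, we first estimate $A$. Since $\phi\geq(1-\phi)\ln\frac1{1-\phi}$ for $0\leq\phi<1$,
\[a(\sigma_i)\geq\frac{1-\phi(\sigma_i)}{1+n\phi(\sigma_i)}\,\ln\frac{\sigma_i}{\sigma_{i+1}}.\]
We always have $\phi(\sigma_i)\leq1/2$, and we have $\phi(\sigma_i)\leq2/n^2$ as long as $\sigma_i\geq n^2$. Telescoping gives
\begin{equation}
\label{eq:A}
A\geq\frac14\ln L\quad\text{for }n=2,\qquad\qquad A\geq\frac{1-2/n^2}{1+2/n}\ln\frac L{n^2}\quad\text{for all }n.
\end{equation}

Fix $n$ and let $N,\beta\to\infty$. Take $L=\lfloor N/n\rfloor$, and take the largest $m$ with $2n^3(m+1)q^{-m}\leq\beta$. Then $m=(1+o(1))\ln\beta/\ln(1/q)$. By Proposition~\ref{prp:lower} and (\ref{eq:A}),
\[\liminf\frac{\RR(N,T)}{\Delta}\geq\frac{q^2}{n\ln(1/q)}\cdot\frac{1-2/n^2}{1+2/n}.\]
The right hand side tends to 1 as $n\to\infty$, which proves the asymptotic statement.

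It remains to prove the uniform lower bound. Suppose first that $\beta\geq16$, and make the same choices with $n=2$. Then $\ln L\geq\frac13\ln N$. The maximality of $m$ gives $\beta<16(m+2)2^{m+1}\leq4^{m+3}$, so $\ln(1+\beta)\leq5(1+m/2)$. Proposition~\ref{prp:lower} and (\ref{eq:A}) now give $\RR(N,T)\geq\Delta/240$.

Suppose next that $\beta<16$. Since $\Delta\leq T$, it is enough to bound $\RR(N,T)/T$ from below. If $T\geq23$, let $N_1:=\lfloor e^{T/16}\rfloor$. Then $4\leq N_1\leq N$ and $T/32\leq\ln N_1\leq T/16$. The previous case gives $\RR(N,T)\geq\RR(N_1,T)\geq T/(32\cdot240)$. If $T<23$, two point masses with different first observations show that $\RR(N,T)\geq1/2$.
\end{proof}

\section{Appendix: Some Standard Theorems}
\label{sec:cited}

We use the following form of the minimax theorem \cite{Fan}.

\begin{theorem}[Fan]
\label{thm:fan}
Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $Y$ be a non-empty convex subset of a vector space. If $f:X\times Y\to\mathbb R$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_yf(x,y)=\inf_y\max_xf(x,y)$.
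\end{theorem}

The fixed point theorem can be found in \cite{Glicksberg}.

\begin{theorem}[Kakutani, Glicksberg and Fan]
\label{thm:kgf}
Let $X$ be a non-empty compact convex subset of a locally convex Hausdorff space. If $\Psi:X\to2^X$ has a closed graph and non-empty convex values, then $x\in\Psi(x)$ for some $x\in X$.
\end{theorem}

The selection theorem is Theorem 18.18 in \cite{Kechris}.

\begin{theorem}[Arsenin and Kunugui]
\label{thm:ak}
Let $X$ and $Y$ be Polish spaces, and let $P\subseteq X\times Y$ be a Borel set whose section over every $x\in X$ is $\sigma$-compact. Then the projection of $P$ to $X$ is Borel, and there is a Borel mapping from this projection to $Y$ whose graph lies in $P$.
\end{theorem}

\section{Appendix: Examples of Error Bounds}
\label{sec:examples}

\begin{proof}[Proof of Example~\ref{exm:easy}]
For complete models, let $\xi$ be their uniform mixture and let $F_n(y)=\xi(\cdot\mid y)$. By (\ref{eq:standard}) and the chain rule, $\E_\mu[V^M_\Pi]\leq\operatorname{KL}(\mu^T\,\|\,\xi^T)\leq\ln N$.

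For a known partition, give each model one gambler, of weight $1/(N+1)$, that stakes 1 on each window of $\Pi$ and makes no other bets. Its score is at least $V^M_\Pi$. Apply Theorem~\ref{thm:market} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Example~\ref{exm:kr}]
The test functions are bounded by 1, so $\DKR^n\leq2\DTV$, and the convergence follows from part c of Theorem~\ref{thm:main}.

Any $\alpha$ and $\nu$ can be coupled so that their first $n+h$ observations differ with probability $\DTV(\alpha^{n+h},\nu^{n+h})$. When these observations agree, the two values of a test function differ by at most $\epsilon/2$. Otherwise they differ by at most 2. The set $M_n(x_{:n})$ is almost surely non-empty, and then (\ref{eq:standard}) gives
\[\DKR^n\big(F_n(x_{:n}),M_n(x_{:n})\big)\leq2\sqrt{\err^M_{n,n+h}(x)}+\epsilon/2.\]
So a distance above $\epsilon$ requires $\err^M_{n,n+h}>\epsilon^2/16$, and the claim follows from (\ref{eq:mean_b}).
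\end{proof}

\begin{proof}[Proof of Example~\ref{exm:fixed}]
Under $\mu_k\in M^k$, let $x_{h-1},\ldots,x_{(N-1)h-1}$ list $[N]\setminus\{k\}$ in uniformly random order, and let all other observations equal 1. Draw $k$ uniformly and $x\sim\mu_k$.

Fix $1\leq i<N$ and $(i-1)h\leq n<ih$. Given $x_{:n}$, the label $k$ is uniform on the set $S$ of the $N-i+1$ values not yet listed. Every member of $M^k_n(x_{:n})$ is certain that observation $ih-1$ lies in $S\setminus\{k\}$, and this observation falls in the window $[n,n+h)$. By the Cauchy-Schwarz inequality, $1-\err^{M^k}_{n,n+h}$ is at most the probability that the forecast gives to this event. The average of these probabilities over $k\in S$ is at most $1-1/|S|$. Summing over $n$ and $i$, the mean total error is at least $h\sum_{l=2}^N1/l\geq h(\ln N-1)$. Some $k$ has expected total error at least this mean.
\end{proof}

\end{document}
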